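# The Optimal Iteration Count of a Hybrid Proximal-Point Method for Strongly Positive Self-Adjoint Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the hybrid proximal-point method of Chen, Wan, Cho and Chang can be made by the choice of its anchor weights. The setting is a linear equation with a strongly positive self-adjoint operator in a real Hilbert space, with the quadratic Bregman function and a constant resolvent parameter. The weights may depend on the problem and on the target accuracy. For every such operator and every starting point other than the solution, the least number of steps that reduces the error by the factor $e^{-L}$ is $L/\gamma+K(L^2/(2\gamma))$, up to replacing $L$ by $(1+o(1))L$. Here $\gamma$ is an explicit constant, and $K(u)$ is the number of ordinary proximal steps after which some affine combination of the iterates has relative error at most $e^{-u}$. The lower bound also holds for the CQ and shrinking projection methods applied to the same resolvent. As applications, we characterize the problems of this class for which $O(L)$ steps suffice, and we compute exact asymptotic counts for a multiplication operator and for the Dirichlet Laplacian on an interval.

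**Key–Words:** Hybrid proximal-point method, shrinking projection, iteration complexity, Krylov subspace, spectral measure, elementary symmetric function.

## 1 Introduction

The proximal point algorithm [14] converges weakly, but not always in norm [6]. Hybrid methods restore norm convergence. Each evaluation of the resolvent gives a half-space containing the solutions, and the next iterate is the projection of the starting point onto an intersection of such half-spaces. This idea goes back to Haugazeau [8]. It was developed in [1, 16], in the CQ method of Nakajo and Takahashi [10], and in the shrinking projection method of Takahashi, Takeuchi and Kubota [17]. Martinez-Yanes and Xu [9] built an anchoring step into the half-spaces.

Throughout, $E$ is a real Hilbert space and $\mathrm{proj}_C$ is the metric projection onto $C$. Let $V$ be a self-adjoint linear operator in $E$, possibly unbounded. We assume that $V$ is *strongly positive*, that is, $\langle Vx,x\rangle\ge\kappa\|x\|^2$ on its domain for some $\kappa>0$. We consider the equation $Vx=\bar y$. After a translation and a scaling, we may assume that the solution is $0$ and that the starting point $x_1=a$ has norm $1$. Put $T=(I+V)^{-1}$. A constant resolvent parameter can be absorbed into $V$.

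Chen, Wan, Cho and Chang [2, Algorithm 23] proposed a hybrid method for systems of equilibrium problems and maximal monotone operators in reflexive Banach spaces. For the Bregman function $\frac12\|\cdot\|^2$, the single operator $V$ and a trivial equilibrium part, it reads

$$
\begin{cases}
u_n=\alpha_na+(1-\alpha_n)Tx_n,\\
H_n=\{z:\|z-u_n\|^2\le\alpha_n\|z-a\|^2+(1-\alpha_n)\|z-x_n\|^2\},\\
x_{n+1}=\mathrm{proj}_{H_1\cap\dots\cap H_n}\,a,
\end{cases}\tag{1}
$$

where $\alpha_n\in[0,1]$. They proved strong convergence when $\alpha_n\to0$. They also tested a variant, which agrees with (1) when $\alpha_n=0$, on $Vx=x/5$ in $\mathbb R$. With $\alpha_n=0$ the error is multiplied by $11/12$ at each step. With $\alpha_n=1/(n+1)$ it still exceeds $0.04$ after $19000$ steps.

These experiments suggest a question. *For a given operator and starting point, how fast is (1) with the best weights, and what becomes of the ratio $11/12$?*

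The closest quantitative result known to us is due to Pang [12]. Under a linear metric inequality, he obtained the error bound $O(n^{-1/2})$ and the objective gap $O(1/n)$ for Haugazeau's algorithm, and he showed that the latter order is attained. Linear rates are known for anchored iterations of contractions [13, 18], but those iterations have no projection step. We know of no published result that determines the optimal iteration count of a hybrid method for each individual problem.

To state the answer, put

$$
\omega=1+\langle V^{-1}a,a\rangle,\qquad \gamma=\log\frac{2\omega}{2\omega-1}.
$$

Let $\rho_n$ be the distance from $0$ to the affine hull of $a,Ta,\dots,T^na$, and define

$$
K(u)=\min\{n\ge0:\rho_n\le e^{-u}\},\qquad
\Phi(L)=\frac L\gamma+K\Big(\frac{L^2}{2\gamma}\Big).\tag{2}
$$

Let $N(L)$ be the least $n$ such that $\|x_{n+1}\|\le e^{-L}$ in (1) for some $\alpha_1,\dots,\alpha_n\in[0,1]$. We prove that, for every $\delta\in(0,1)$ and all large $L$,

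$$
\Phi((1-\delta)L)\le N(L)\le\Phi((1+\delta)L).
$$

The first term of $\Phi$ is the one seen in [2], where $e^{-\gamma}=11/12$. The second term is the work that the best Krylov extrapolation needs to obtain a number of digits proportional to $L^2$. It is bounded in finite dimensions, but it dominates for many familiar operators.

Describing iterates by residual polynomials is classical; see [11]. The new point in our lower bound is that the projection step forces almost $L/\gamma$ zeros of this polynomial to lie near the origin, away from the spectrum. For the upper bound we construct orbits of (1) from elementary symmetric functions. The identities used there are familiar from conditional Poisson sampling [3], and one of the estimates is related to Darroch's theorem [5].

## 2 Preliminaries

Put $F=I-T$ and $m=\kappa/(1+\kappa)$. The spectrum of $F$ lies in $[m,1]$, and $F^{-1}=I+V^{-1}$. Let $\sigma$ be the spectral measure of $F$ at $a$. It is a probability measure on $[m,1]$, and

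$$
\langle\phi(F)a,\psi(F)a\rangle=\int\phi\psi\,d\sigma
$$

for bounded real Borel functions $\phi,\psi$. We have $\omega=\langle F^{-1}a,a\rangle\in[1,1/m]$ and

$$
\rho_n=\min\{\|P(F)a\|:P\in\mathbb R[t],\ \deg P\le n,\ P(0)=1\}.
$$

Since $\rho_n\le(1-m)^n$, we have $K(u)\le u/m+1$ for $u\ge0$. Hence $\Phi(L)=O(L^2)$.

For $y\in E$, set

$$
B(y)=\{z:\|z-Ty\|\le\|z-y\|\},\qquad Q(y)=\{z:\langle a-y,z-y\rangle\le0\}.
$$

The formula $|y|_*^2=\|y\|^2-\|Ty\|^2$ defines a Hilbert norm with $|y|_*\le\|y\|$. In this notation,

$$
B(y)=\{z:2\langle z,Fy\rangle\le|y|_*^2\},\qquad |F^{-1}a|_*^2=2\omega-1=2\omega e^{-\gamma}.\tag{3}
$$

The next definition isolates the inclusion $C_n\subset Q_n$ noted in [2, Remark 30].

**Definition 1** *A finite sequence $y_1,\dots,y_{n+1}$ is called an outer sequence if $y_1=a$ and*

$$
\bigcap_{k<j}B(y_k)\subset Q(y_j)\qquad(2\le j\le n+1).
$$

**Lemma 2** *(Affine Farkas lemma, [15, Corollary 7.1h]) Suppose that a finite system $\langle z,g_k\rangle\le\beta_k$ is solvable and implies $\langle z,g\rangle\le\beta$. Then there are $\mu_k\ge0$ with $g=\sum\mu_kg_k$ and $\sum\mu_k\beta_k\le\beta$.*

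The lemma holds in $E$ because only the span of $g$ and the $g_k$ is involved.

**Lemma 3** *Let $(y_j)$ be an outer sequence, and put $h_j=\langle a,y_j\rangle$. Then $0<\|y_j\|^2\le h_j\le\|y_j\|\le1$, and there are $\mu_{jk}\ge0$ such that*

$$
a-y_j=\sum_{k<j}\mu_{jk}Fy_k,\qquad \sum_{k<j}\mu_{jk}|y_k|_*^2\le2h_j,\tag{4}
$$

$$
\sum_{k<j}\mu_{jk}h_k\le\omega+\frac{\sqrt{h_j}}m\le\frac2m.\tag{5}
$$

**Proof:** Every $B(y_k)$ contains $0$. Lemma 2 and (3) give the equality in (4), together with

$$
0\le\sum_{k<j}\mu_{jk}|y_k|_*^2\le2(h_j-\|y_j\|^2).
$$

This proves (4) and $\|y_j\|^2\le h_j\le\|y_j\|\le1$. If $j$ were the first index with $y_j=0$, all $\mu_{jk}$ would vanish, and (4) would give $a=0$. Finally, taking the inner product of the equality in (4) with $F^{-1}a$ gives (5). □

**Lemma 4** *Let $n\ge1$ and $\eta>0$. Let $P_0$ be a real polynomial of degree at most $n$ with $P_0(0)=1$. There is a real polynomial $P$ of degree $n$, with $P(0)=1$, such that:*

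*(1) $|P|\le\max\{\eta,|P_0|\}$ on $[m,1]$;*

*(2) all zeros of $P$ lie in $[m,1]$;*

*(3) if $t\in[m,1]$ and $|P_0(t)|\le\eta$, then all zeros of $P(\cdot)-P(t)$ lie in $[m,1]$.*

**Proof:** Put $W=\max\{\eta,|P_0|\}$. Let $P$ minimize $\beta=\max_{[m,1]}|P|/W$ subject to $\deg P\le n$ and $P(0)=1$. Then $0<\beta\le1$, which gives (1).

The functions $t/W,\dots,t^n/W$ form a Haar system on $[m,1]$. By the alternation theorem [4, Chapter 3], $P/W$ takes the values $\pm\beta$ alternately at $n+1$ points. At these points $|P|\ge\beta\eta$. Hence $P-c$ has $n$ zeros in $[m,1]$ whenever $|c|<\beta\eta$. By continuity, the same holds, with multiplicities, when $|c|=\beta\eta$. This gives (2). It also gives (3), since $|P(t)|\le\beta\eta$ whenever $|P_0(t)|\le\eta$. □

For an infinite multiset $\mathcal A$ of positive numbers with finite sum, write

$$
\Psi_{\mathcal A}(z)=\prod_{\tau\in\mathcal A}(1+\tau z)=\sum_{k\ge0}c_k(\mathcal A)z^k,\qquad
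\mu_k(\mathcal A)=\frac{c_{k-1}(\mathcal A)}{c_k(\mathcal A)}.
$$

Coefficients with negative index are zero, so $\mu_0=0$. Given $q\in(0,1)$ and an integer $r\ge1$, put $A=1/(1-q)$. Let $\mathcal B$ consist of $r$ copies of $1$ and the progression $A,Aq,Aq^2,\dots$.

**Lemma 5** *Write $\mu_k=\mu_k(\mathcal A)$. For all $k\ge0$, the following statements hold:*

*(1) $\mu_k\le\frac k{k+1}\mu_{k+1}$;*

*(2) if $\tau\in\mathcal A$ and $\nu_k=\mu_k(\mathcal A\setminus\{\tau\})$, then*

$$
\nu_k\le\mu_{k+1}\le\min\{\nu_{k+1},\nu_k+1/\tau\},
$$

*and $\mu_{k+1}$ does not increase when $\tau$ is increased;*

*(3) if $\mathcal A$ consists of $\mathcal B$ and finitely many further numbers, then*

$$
\mu_{k+1}\le\frac{\mu_k}q+1-q,\qquad \frac1{1+\mu_k}-\frac1{1+\mu_{k+1}}\le\frac2r.
$$

**Proof:** For finite multisets and $k\ge1$, Newton's inequalities [7, Section 2.22] imply $c_k^2\ge(1+1/k)c_{k-1}c_{k+1}$. Passing to the limit gives (1).

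Put $e_k=c_k(\mathcal A\setminus\{\tau\})$. Then $c_k=e_k+\tau e_{k-1}$, and

$$
\mu_{k+1}=\frac{e_k+\tau e_{k-1}}{e_{k+1}+\tau e_k}
=\frac{e_{k+1}\nu_{k+1}+\tau e_k\nu_k}{e_{k+1}+\tau e_k}.
$$

This is a weighted mean of $\nu_k\le\nu_{k+1}$, and the weight of $\nu_k$ increases with $\tau$. Dropping $e_{k+1}$ from the denominator gives the bound $\nu_k+1/\tau$. This proves (2).

For (3), first take $\tau=A$. The multiset $\mathcal A\setminus\{A\}$ is obtained from $q\mathcal A$ by increasing finitely many entries. Hence $\nu_k\le\mu_k(q\mathcal A)=\mu_k/q$, and (2) gives the first inequality.

Next, for each entry $\tau$ put

$$
p_k(\tau)=\frac{\tau e_{k-1}}{c_k}=\frac{\tau\nu_k}{1+\tau\nu_k}.
$$

These numbers are nondecreasing in $k$. Also $\sum_\tau p_k(\tau)=k$, because each monomial of $c_k$ is counted $k$ times. The entry $1$ occurs at least $r$ times, so $p_{k+1}(1)-p_k(1)\le1/r$. For $\tau=1$, statement (2) gives $\nu_{k-1}\le\mu_k\le\mu_{k+1}\le\nu_{k+1}$, where $\nu_{-1}=0$. The second inequality follows. □

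**Proposition 6** *Let $t_1,\dots,t_n\in[m,1]$ and $\mathcal A=\mathcal B\cup\{t_1,\dots,t_n\}$. Define polynomials by $X_1=1$ and $X_{k+1}(t)=1-\mu_k(\mathcal A)\,tX_k(t)$. Then*

$$
X_{k+1}(t)=\frac1{c_k}\sum_{j=0}^kc_j(-t)^{k-j},\qquad c_j=c_j(\mathcal A).\tag{6}
$$

*If $t$ is one of the $t_i$, then the numbers $\xi_k=X_k(t)$ are positive and satisfy*

$$
\frac{m\,\xi_k}{k(n+r+A^2)}\le\xi_k-\xi_{k+1}\le\min\Big\{(1-q)\xi_k,\frac2{mr}\Big\}\qquad(k\ge1),\tag{7}
$$

$$
\xi_{n+l+1}\le A^2q^{l-r}/m\qquad(l\ge r).\tag{8}
$$

**Proof:** Formula (6) follows by induction. Let $t=t_i$, and let $e_k,\nu_k$ refer to $\mathcal A\setminus\{t\}$. Since $c_j=e_j+te_{j-1}$, the sum in (6) telescopes to $e_k$. Therefore

$$
\xi_{k+1}=\frac1{1+t\nu_k},\qquad
\frac{\xi_k-\xi_{k+1}}{\xi_k}=\frac{t(\nu_k-\nu_{k-1})}{1+t\nu_k}.
$$

We apply Lemma 5 to $\mathcal A\setminus\{t\}$. By part (1), the last quotient is at least

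$$
\frac1k\,\frac{t\nu_k}{1+t\nu_k}\ge\frac1k\,\frac{t\nu_1}{1+t\nu_1}=\frac t{kc_1},
$$

and $c_1\le n+r+A^2$. By part (3), $\nu_k-\nu_{k-1}\le(1-q)(\nu_k+q)$, so the quotient is at most $1-q$. Since $1+t\nu\ge t(1+\nu)$, part (3) also gives

$$
\xi_k-\xi_{k+1}\le\frac1t\Big(\frac1{1+\nu_{k-1}}-\frac1{1+\nu_k}\Big)\le\frac2{mr}.
$$

This proves (7).

For the progression $\mathcal G=\{Aq^j:j\ge0\}$, the identity $\Psi_{\mathcal G}(z)=(1+Az)\Psi_{\mathcal G}(qz)$ gives $\mu_k(\mathcal G)=(1-q^k)/(Aq^{k-1})$. Remove the other $n-1+r$ entries of $\mathcal A\setminus\{t\}$ one at a time. Lemma 5(2) yields

$$
\nu_{n+l}\ge\mu_{l-r+1}(\mathcal G)\ge A^{-2}q^{r-l},
$$

which proves (8). □

## 3 Main results

We first rewrite (1). Expanding $\|z-u_n\|^2$ shows that the weight $\alpha_n$ only translates the boundary of the half-space $B(x_n)$.

**Algorithm 7** *(Equivalent form of (1))*

*Step 1. Put $x_1=a$ and $n=1$.*

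*Step 2. Choose $\alpha_n\in[0,1]$ and put $g_n=Fx_n$. If $\alpha_n=1$, let $H_n=E$. Otherwise let*

$$
H_n=\{z:2\langle z-x_n,g_n\rangle+\|g_n\|^2\le\alpha_n\|a-Tx_n\|^2\}.\tag{9}
$$

*Step 3. Put $x_{n+1}=\mathrm{proj}_{H_1\cap\dots\cap H_n}a$, increase $n$ by one and return to Step 2.*

**Remark 8** *For each of the following methods, $x_{n+1}$ is the last term of an outer sequence of length $n+1$.*

*(1) Algorithm 7. Indeed, $B(x_k)\subset H_k$, and $C\subset Q(\mathrm{proj}_Ca)$ for every nonempty closed convex set $C$.*

*(2) Any method $x_{n+1}=\mathrm{proj}_{H_1\cap\dots\cap H_n}a$ or $x_{n+1}=\mathrm{proj}_{H_n\cap Q(x_n)}a$, with closed convex sets $H_n\supset B(x_n)$. This follows by induction from the same inclusions. It covers the CQ and shrinking projection methods [10, 17] applied to $T$, with any parameters.*

*(3) The variant in [2, Theorem 28], which evaluates $T$ at $y_k=\alpha_ka+(1-\alpha_k)x_k$. Its $k$th half-space contains $B(y_k)$, and $Q(x_k)\subset Q(y_k)$. Thus $y_1,\dots,y_n,x_{n+1}$ is an outer sequence.*

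**Theorem 9** *Let $V$ be a strongly positive self-adjoint operator in a real Hilbert space, let $\|a\|=1$, and let $\delta\in(0,1)$. There is $L_0$ such that, for $L\ge L_0$, every outer sequence with $\|y_{n+1}\|\le e^{-L}$ satisfies*

$$
n\ge\Phi((1-\delta)L).
$$

**Proof:** Fix $\gamma<\gamma_1<\gamma_2<\gamma_3<\gamma/(1-\delta)$. All constants below are independent of the outer sequence. With the multipliers of Lemma 3, define

$$
Y_j(t)=1-t\sum_{k<j}\mu_{jk}Y_k(t).
$$

Then $y_j=Y_j(F)a$, $\deg Y_j\le j-1$ and $Y_j(0)=1$. The polynomials $G_j(s)=Y_j(-s)$ satisfy

$$
G_j(s)=1+s\sum_{k<j}\mu_{jk}G_k(s),\tag{10}
$$

so their coefficients are nonnegative. For $s\in(0,1]$, put

$$
U_j=\log G_j(s)\ge0,\qquad M_j=\frac{sG_j'(s)}{G_j(s)}\ge0.
$$

We divide the argument into four claims.

**Claim I.** There is $\varepsilon_0\in(0,1)$ such that, whenever $h_j\le\varepsilon\le\varepsilon_0$, the set $J=\{k<j:h_k\le e^{\gamma_1}\varepsilon\}$ satisfies

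$$
\sum_{k\in J}\mu_{jk}\ge\varepsilon_0/\varepsilon.
$$

Write $\sum_k\mu_{jk}y_k=v'+v''$, where $v'$ is the sum over $J$. By (4), $v'+v''=F^{-1}(a-y_j)$. Hence, by (3),

$$
|v'+v''|_*\ge\sqrt{2\omega e^{-\gamma}}-\sqrt\varepsilon/m.
$$

The Cauchy–Schwarz inequality, (4) and (5) give

$$
|v''|_*^2\le2\varepsilon\sum_{k\notin J}\mu_{jk}\le2e^{-\gamma_1}\big(\omega+\sqrt\varepsilon/m\big).
$$

Since $\gamma_1>\gamma$, it follows that $|v'|_*\ge c>0$ for all sufficiently small $\varepsilon$. On the other hand, $|v'|_*^2\le2\varepsilon\sum_{k\in J}\mu_{jk}$. This proves the claim.

**Claim II.** For every $j$ and every $s\in(0,1]$,

$$
s/h_j\le\varepsilon_0^{-1}\exp\sqrt{2\gamma_1U_j}.\tag{11}
$$

Put $X=\log(\varepsilon_0s/h_j)$. We may assume that $X>0$. By Claim I and (10), if $h_i\le\varepsilon\le\varepsilon_0$, then there is $k<i$ with

$$
h_k\le e^{\gamma_1}\varepsilon,\qquad U_i\ge U_k+\log(\varepsilon_0s/\varepsilon).
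$$

Starting at the index $j$, apply this successively with $\varepsilon=e^{p\gamma_1}h_j$ for $p=0,\dots,\lfloor X/\gamma_1\rfloor$. We obtain

$$
U_j\ge\sum_{p=0}^{\lfloor X/\gamma_1\rfloor}(X-p\gamma_1)\ge\frac{X^2}{2\gamma_1},
$$

which is (11).

**Claim III.** Put $\psi(U)=\sqrt{2U/\gamma_3}$. There is a constant $C$, independent of $s$, such that $M_j\ge\psi(U_j)-C$ for all $j$.

Put $\Delta(U)=\sqrt{2\gamma_2U}$ and

$$
\vartheta(U)=e^{-U}+\frac2{m\varepsilon_0}\exp\big(\sqrt{2\gamma_1U}-\Delta(U)\big).
$$

As $U\to\infty$, we have $\vartheta(U)\psi(U)\to0$ and $\psi(U)-\psi(U-\Delta(U))\to\sqrt{\gamma_2/\gamma_3}<1$. We can therefore choose $U_*$ such that, for all $U\ge U_*$, we have $U\ge\Delta(U)$ and

$$
(1-\vartheta(U))\big(1+\psi(U-\Delta(U))\big)\ge\psi(U).\tag{12}
$$

Let $C=\psi(U_*)$, and argue by induction on $j$. The claim is clear if $U_j\le U_*$. Otherwise put $\pi_k=s\mu_{jk}G_k(s)/G_j(s)$. By (10) and its derivative,

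$$
\sum_k\pi_k=1-e^{-U_j},\qquad M_j=\sum_k\pi_k(1+M_k).
$$

Let $J'$ be the set of $k<j$ with $U_k\le U_j-\Delta(U_j)$. By (5) and (11),

$$
\sum_{k\in J'}\pi_k\le e^{-\Delta(U_j)}\sum_{k\in J'}\mu_{jk}h_k\,\frac s{h_k}\le\vartheta(U_j)-e^{-U_j}.
$$

Thus $\sum_{k\notin J'}\pi_k\ge1-\vartheta(U_j)$. The induction hypothesis and (12) now give

$$
M_j+C\ge\sum_{k\notin J'}\pi_k(1+M_k+C)\ge\psi(U_j).
$$

**Claim IV.** Let $\|y_{n+1}\|\le1/2$, $R=m/4$ and $s=R/(6n)$. Then

$$
n\ge M_{n+1}-\log4+K(U_{n+1}).\tag{13}
$$

Drop the index $n+1$ from $Y,G,U,M$. Factor $Y=SP$, where $S(z)=\prod(1-z/\zeta)$ is taken over the zeros of $Y$ with $|\zeta|\le R$. Let $d=\deg S$. Then $P$ is real, $P(0)=1$ and $\deg P\le n-d$. The zeros of $P$ have modulus greater than $R$, and $es\le R/(2n)$. Hence

$$
1/2\le|P(z)|\le2\qquad(|z|\le es).
$$

The maximum principle for $z^dS(1/z)$ gives $\max_{|z|=es}|S|\le e^d\max_{|z|=s}|S|$. Since the coefficients of $G$ are nonnegative, $\max_{|z|=x}|Y|=G(x)$ for $x>0$. Therefore $G(es)\le4e^dG(s)$. Jensen's inequality, with the terms of $G(s)$ as weights, gives $G(es)\ge e^MG(s)$. Thus $d\ge M-\log4$.

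For $t\in[m,1]$ and $|\zeta|\le R$, we have $|\zeta-t|\ge3R\ge|\zeta+s|$. So $|S(t)|\ge|S(-s)|\ge e^U/2$, and

$$
\rho_{n-d}\le\|P(F)a\|\le2e^{-U}\|y_{n+1}\|\le e^{-U}.
$$

Hence $n-d\ge K(U)$, and (13) follows.

Finally, let $\|y_{n+1}\|\le e^{-L}$ with $L$ large. Since $\Phi(L)=O(L^2)$, we may assume that $n\le L^3$. Take $s$ as in Claim IV. As $h_{n+1}\le e^{-L}$, Claims II and III give

$$
U_{n+1}\ge\frac{(L-O(\log L))^2}{2\gamma_1},\qquad M_{n+1}\ge\frac{L-O(\log L)}{\gamma_3}.
$$

For large $L$, substitution in (13) yields $n\ge\Phi((1-\delta)L)$. □

The next theorem shows that suitable weights attain this bound.

**Theorem 10** *Let $V$ be a strongly positive self-adjoint operator in a real Hilbert space, let $\|a\|=1$, and let $\delta\in(0,1)$. For all sufficiently large $L$, the least number of steps in which Algorithm 7 can reach the error $e^{-L}$, with weights depending on $V$, $a$ and $L$, satisfies*

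$$
\Phi((1-\delta)L)\le N(L)\le\Phi((1+\delta)L).
$$

**Proof:** The lower bound follows from Remark 8 and Theorem 9.

For the upper bound, fix $q$ with $e^{-\gamma}<q<e^{-\gamma/(1+\delta)}$. Then $2(1-q)\omega<1$. By continuity, there is $\varepsilon_1\in(0,1/4)$ such that

$$
2(1-q)\langle F^{-1}v,v\rangle\le(1-\varepsilon_1)\|v\|^2\qquad\text{whenever }\|v-a\|\le2\varepsilon_1.\tag{14}
$$

Fix an integer $r\ge8/(m^2\varepsilon_1)$. These choices determine $\mathcal B$ and do not depend on $L$. Write $b_i=c_i(\mathcal B)$. Keeping only the product of the first $i$ terms of the progression gives $b_i\ge q^{i^2/2}$.

For large $L$, put

$$
u=\frac{(1+\delta)^2L^2}{2\gamma},\qquad n=K(u),\qquad\eta=e^{-u+4L}.
$$

Then $1\le n=O(L^2)$. Let $l\ge r$ be the least integer with $A^2q^{l-r}/m\le e^{-L}/2$, and put $\Lambda=\Psi_{\mathcal B}(1/m)\,q^{-l^2/2}$. We have $l=L/\log(1/q)+O(1)$, so for large $L$

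$$
l\le(1+\delta)L/\gamma,\qquad\Lambda\eta\le e^{-4L}.\tag{15}
$$

It therefore suffices to show that $N(L)\le n+l$.

Choose $P_0$ attaining $\rho_n$, and let $P$ be given by Lemma 4. Put $\Sigma=\{t\in[m,1]:|P_0(t)|\le\eta\}$. Since $\rho_n\le e^{-u}$,

$$
\sigma([m,1]\setminus\Sigma)\le e^{-8L},\qquad\|P(F)a\|\le2\eta.\tag{16}
$$

Apply Proposition 6 to the zeros $t_1,\dots,t_n$ of $P$. Let $\mathcal A,c_k,\mu_k,X_k$ be the resulting objects, and define $x_k=X_k(F)a$ and $g_k=Fx_k$. Then $x_1=a$ and

$$
a-x_{k+1}=\mu_kg_k.\tag{17}
$$

We shall show that these vectors form an orbit of Algorithm 7 until the error $e^{-L}$ is reached.

For $t\in\Sigma$, the zeros of $P(\cdot)-P(t)$ lie in $[m,1]$, and $t$ is one of them. Apply Proposition 6 to these zeros, and let $\tilde X_k(t)$ be the value at $t$ of the $k$th resulting polynomial. For $t\notin\Sigma$, put $\tilde X_k(t)=\tilde X_k(t_*)$, where $t_*$ is a fixed point of $\Sigma$. Thus $\xi_k=\tilde X_k(t)$ satisfies (7) and (8) for every $t\in[m,1]$. The functions $\tilde X_k$ are Borel by (6) and (18) below. Put $\tilde x_k=\tilde X_k(F)a$.

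**Claim I.** $\|x_k-\tilde x_k\|\le6e^{-4L}$ for $1\le k\le n+l+1$.

Let $0\le k\le n+l$ and $\Pi=t_1\cdots t_n$. First let $t\in\Sigma$. Subtracting $P(t)$ from $P$ changes only the last elementary symmetric function of its zeros, which becomes $(1-P(t))\Pi$. The coefficients used to define $\tilde X_{k+1}(t)$ are therefore

$$
\tilde c_j=c_j-P(t)\,\Pi\,b_{j-n}.\tag{18}
$$

By (6),

$$
c_k\big(X_{k+1}(t)-\tilde X_{k+1}(t)\big)=\sum_{j\le k}(c_j-\tilde c_j)(-t)^{k-j}-(c_k-\tilde c_k)\tilde X_{k+1}(t).
$$

The right side vanishes if $k<n$. If $k\ge n$, then $c_k\ge\Pi b_{k-n}\ge\Pi q^{l^2/2}$. Since $0<\tilde X_{k+1}\le1$, in both cases

$$
|X_{k+1}(t)-\tilde X_{k+1}(t)|\le2\Lambda|P(t)|\qquad(t\in\Sigma).\tag{19}
$$

Now let $t\in[m,1]$ be arbitrary, and recall that $\mu_j$ increases with $j$. If $\mu_kt\le1$, then

$$
X_{k+1}(t)=1-\mu_kt+\mu_k\mu_{k-1}t^2-\cdots
$$

is an alternating sum with terms of nonincreasing modulus, so it lies in $[0,1]$. If $\mu_kt>1$, write (6) as

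$$
X_{k+1}(t)=\frac{(-t)^k}{c_k}\Psi_{\mathcal A}(-1/t)-\sum_{j>k}\frac{c_j}{c_k}(-t)^{k-j}.
$$

The last series alternates, and the moduli of its terms decrease and are at most $1$. Its sum therefore has modulus at most $1$. Moreover,

$$
\frac{t^k}{c_k}\le\frac{t^{n+l}}{c_{n+l}}\le\frac{t^n}{\Pi b_l},\qquad
|\Psi_{\mathcal A}(-1/t)|\le\frac{\Pi\,|P(t)|}{t^n}\,\Psi_{\mathcal B}(1/m).
$$

Thus $|X_{k+1}|\le1+\Lambda|P|$ on $[m,1]$. Together with (19), this gives

$$
|X_{k+1}-\tilde X_{k+1}|\le2\Lambda|P|+2\cdot\mathbf 1_{[m,1]\setminus\Sigma}.
$$

The claim now follows from (15) and (16).

By (8) and Claim I, $\|x_{n+l+1}\|\le e^{-L}$. Let $k^*\le n+l$ be the least index with $\|x_{k^*+1}\|\le e^{-L}$. Then

$$
\|\tilde x_k\|\ge e^{-L}/2,\qquad\|g_k\|\ge me^{-L}\qquad(1\le k\le k^*).\tag{20}
$$

All the vectors $x_k,\tilde x_k$ in Claim I have norm at most $2$.

**Claim II.** $x_j\in Q(x_k)$ for $2\le k<j\le k^*+1$.

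Put $\beta=m/((n+l)(n+r+A^2))$, so that $1/\beta=O(L^4)$. By (7), $\tilde X_k-\tilde X_j\ge\beta\tilde X_k$ and $1-\tilde X_k\ge\beta$. Hence

$$
\langle\tilde x_k-\tilde x_j,a-\tilde x_k\rangle\ge\beta^2\int\tilde X_k\,d\sigma\ge\beta^2\|\tilde x_k\|^2\ge\beta^2e^{-2L}/4.
$$

By Claim I, removing the tildes changes the left side by $O(e^{-4L})$. So $\langle x_k-x_j,a-x_k\rangle\ge0$ for large $L$.

**Claim III.** $2\langle x_k-x_{k+1},g_k\rangle\le\|g_k\|^2$ for $1\le k\le k^*$.

If $\|x_k\|\ge\varepsilon_1$, then (7), Claim I and the choice of $r$ give

$$
\|x_k-x_{k+1}\|\le\frac2{mr}+12e^{-4L}\le\frac{m\varepsilon_1}2\le\frac{\|g_k\|}2,
$$

and the claim follows.

If $\|x_k\|<\varepsilon_1$, then $\|x_{k+1}\|\le2\varepsilon_1$, by Claim I and $\|\tilde x_{k+1}\|\le\|\tilde x_k\|$. By (7),

$$
\langle\tilde x_k-\tilde x_{k+1},F\tilde x_k\rangle\le(1-q)\langle\tilde x_k,F\tilde x_k\rangle.
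$$

By (17), $g_k$ is a positive multiple of $a-x_{k+1}$, to which (14) applies. Therefore

$$
\begin{aligned}
2\langle x_k-x_{k+1},g_k\rangle&\le2(1-q)\langle F^{-1}g_k,g_k\rangle+O(e^{-4L})\\
&\le(1-\varepsilon_1)\|g_k\|^2+O(e^{-4L}).
\end{aligned}
$$

By (20), the right side is at most $\|g_k\|^2$ for large $L$.

**Claim IV.** The vectors $x_1,\dots,x_{k^*+1}$ are generated by Algorithm 7 with

$$
\alpha_k=\frac{\|g_k\|^2-2\langle x_k-x_{k+1},g_k\rangle}{\|a-Tx_k\|^2}\qquad(1\le k\le k^*).
$$

The numerator is nonnegative by Claim III. By (17), the denominator exceeds it by $\|a-x_k\|^2+2\mu_k\|g_k\|^2>0$. Thus $\alpha_k\in[0,1)$, and (9) becomes

$$
H_k=\{z:\langle z-x_{k+1},g_k\rangle\le0\}=Q(x_{k+1}).
$$

Hence $x_{k+1}=\mathrm{proj}_{H_k}a$. By Claim II, this point also lies in $H_1,\dots,H_{k-1}$. It is therefore the projection of $a$ onto $H_1\cap\dots\cap H_k$.

We conclude that $N(L)\le k^*\le n+l\le\Phi((1+\delta)L)$. □

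In the next statement, $\log(1/0)=\infty$.

**Corollary 11** *Under the assumptions of Theorem 10, the following statements hold:*

*(1) $N(L)=O(L)$ if and only if $\liminf_{n\to\infty}n^{-2}\log(1/\rho_n)>0$;*

*(2) $N(L)\sim L/\gamma$ if and only if $n^{-2}\log(1/\rho_n)\to\infty$. In particular, this holds when $\dim E<\infty$;*

*(3) if a method in Remark 8 satisfies $\|x_n\|=O(\theta^n)$ for some $\theta\in(0,1)$, then $\theta\ge e^{-\gamma}$, and $\rho_n\le e^{-cn^2}$ for some $c>0$ and all large $n$.*

**Proof:** By Theorem 10, $N(L)=O(L)$ is equivalent to $K(u)=O(\sqrt u)$. Since $\delta$ is arbitrary, $N(L)\sim L/\gamma$ is equivalent to $K(u)=o(\sqrt u)$. Also, $K(u)\le n$ exactly when $\log(1/\rho_n)\ge u$, and $\rho_n=0$ for $n\ge\dim E$. This proves (1) and (2).

For (3), apply Theorem 9 with $L=n\log(1/\theta)-O(1)$. The first term of $\Phi$ gives $(1-\delta)\log(1/\theta)\le\gamma$ for every $\delta$. The second term gives $K(cn^2)\le n$ for large $n$. □

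**Remark 12** *(1) In the orbit constructed for Theorem 10, the newest half-space alone determines the next iterate. The orbit is therefore also generated by $x_{n+1}=\mathrm{proj}_{H_n\cap Q(x_n)}a$, with $H_n$ as in (9). Theorem 10 holds unchanged for this two-half-space method.*

*(2) The proofs use only that $T$ is self-adjoint with $0\le T\le(1-m)I$, where $\omega=\langle(I-T)^{-1}a,a\rangle$. They therefore cover a fixed product of commuting resolvents of nonnegative self-adjoint operators, at least one of which is strongly positive.*

## 4 Applications

We now evaluate $\Phi$ for several operators. For comparison, the ordinary proximal point algorithm reaches the error $e^{-L}$ in at most $L/m+1$ steps on every problem considered here.

**Theorem 13** *Let $V$ be strongly positive and self-adjoint, and let $\|a\|=1$. Suppose that the spectral measure of $V$ at $a$ has a nonzero absolutely continuous part. Then $N(L)\asymp L^2$, and no method in Remark 8 converges linearly from $a$, for any choice of parameters.*

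**Proof:** The measure $\sigma$ also has a nonzero absolutely continuous part. So there are a set $S\subset[m,1]$ of Lebesgue measure $|S|>0$ and a constant $c>0$ such that $d\sigma\ge c\,dt$ on $S$. For every complex $\zeta\ne0$,

$$
\frac1{|S|}\int_S\log|1-t/\zeta|\,dt\ge-\log2-\frac2{|S|}=:-C.
$$

This is immediate if $|\zeta|\ge2$. If $|\zeta|<2$, it follows from $|t-\zeta|\ge|t-\mathrm{Re}\,\zeta|$ and $\int_{-1}^1\log|x|\,dx=-2$.

Factoring a polynomial that attains $\rho_n$ and using Jensen's inequality, we get $\rho_n\ge\sqrt{c|S|}\,e^{-Cn}$. Hence $K(u)\asymp u$. The conclusions follow from Theorem 10 and Corollary 11(3). □

**Example 14** Let $E=\mathbb R$ and $Vx=x/5$, as in [2, Example 29]. Then $\omega=6$, $\gamma=\log(12/11)$ and $\rho_1=0$. Thus $N(L)\sim L/\log(12/11)$, and the zero weights of [2, Table 1] are asymptotically optimal for this problem.

**Example 15** Let $0<v_0<v_1$, let $E=L^2[v_0,v_1]$, and let $(Vx)(v)=vx(v)$. Take $a$ constant. Then

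$$
\omega=1+\frac{\log(v_1/v_0)}{v_1-v_0}.
$$

The measure $\sigma$ has a density bounded above and away from zero on $[m,m']$, where $m=v_0/(1+v_0)$ and $m'=v_1/(1+v_1)$. Put

$$
\chi=\log\frac{\sqrt{m'}+\sqrt m}{\sqrt{m'}-\sqrt m}.
$$

By the extremal property of Chebyshev polynomials, the least maximum modulus on $[m,m']$ of a polynomial with degree at most $n$ and $P(0)=1$ is $1/\cosh(n\chi)$. Expansion in Legendre polynomials gives $\max_{[m,m']}|P|\le C(n+1)\|P(F)a\|$. Hence $\log(1/\rho_n)\sim n\chi$, and

$$
N(L)\sim\frac{L^2}{2\gamma\chi}.
$$

For $v_0=1/5$ and $v_1$ close to $1/5$, this operator is arbitrarily close in norm to $I/5$.

**Example 16** Let $V$ have an orthonormal eigenbasis with eigenvalues $0<v_1<v_2<\cdots$. Let the coordinates of $a$ have moduli $\sqrt6/(\pi j)$, and put $t_j=v_j/(1+v_j)$. The polynomial $\prod_{i\le n}(1-t/t_i)$ gives

$$
\rho_n\le(v_1\cdots v_n)^{-1}.\tag{21}
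$$

Lagrange interpolation at $t_1,\dots,t_{n+1}$, evaluated at $0$, gives

$$
1\le\rho_n\sum_{j=1}^{n+1}\frac{\pi j}{\sqrt6}\,(1+v_j)^n\prod_{\substack{i\le n+1\\ i\ne j}}\frac{v_i}{|v_i-v_j|}.\tag{22}
$$

(a) Let $V=-d^2/ds^2$ on $(0,\pi)$ with Dirichlet conditions, and let $a(s)$ be proportional to $s$. Then $v_j=j^2$, the coordinates of $a$ are as above, and $\omega=1+\pi^2/15$. The product in (22) equals

$$
\frac{2\,((n+1)!)^2}{(n+1+j)!\,(n+1-j)!}\le2.
$$

Thus (21) and (22) give $\log(1/\rho_n)\sim2n\log n$. Hence $K(u)\sim u/(2\log u)$, and

$$
N(L)\sim\frac{L^2}{8\gamma\log L},\qquad\gamma=\log\frac{30+2\pi^2}{15+2\pi^2}.
$$

(b) Let $v_j=\exp(j^\beta)$ with $0<\beta\le1$. Each factor of the product in (22) is at most $2(n+1)/\beta$. Thus (21) and (22) give $\log(1/\rho_n)\asymp n^{1+\beta}$, and

$$
N(L)\asymp L^{2/(1+\beta)}.
$$

Together with Example 15, this shows that every exponent in $[1,2]$ occurs.

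Table 1: Optimal number of steps for the error $e^{-L}$, from the starting points given above

| Operator | $N(L)$ |
|---|---|
| $x/5$ on $\mathbb R$ | $\sim L/\log(12/11)$ |
| Eigenvalues $\exp(j^\beta)$, $0<\beta\le1$ | $\asymp L^{2/(1+\beta)}$ |
| Dirichlet Laplacian on $(0,\pi)$ | $\sim L^2/(8\gamma\log L)$ |
| Multiplication on $L^2[v_0,v_1]$ | $\sim L^2/(2\gamma\chi)$ |

**Remark 17** *(1) The weights in Theorem 10 use spectral information about the problem. The theorem describes the most that tuning can achieve, and does not supply a practical tuning rule.*

*(2) For a prescribed sequence such as $\alpha_n=0$, our results give only a lower bound on the number of steps. We also do not show that one infinite sequence of weights is optimal for all $L$ at once.*

*(3) Nonlinear operators, nonquadratic Bregman functions, varying resolvent parameters and the deeper half-spaces of [16] are not treated here.*
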